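# On the multiplier threshold in the explicit exchange method for strongly convex semi-infinite programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit exchange method adds a constraint violated by more than $\eta$ and deletes the constraints with zero multipliers. As implemented, it deletes those whose multipliers are at most a threshold $\tau>0$. We determine how large $\tau$ may be for problems in $n$ variables with a $\mu$-strongly convex objective, constraint gradients bounded by $L$, and a Slater point. The critical value of $\tau L^2/(\mu\eta)$ for guaranteed finite termination is $(2+o(1))/\sqrt n$ for affine constraints. For convex constraints it is $(1+o(1))/\sqrt n$ if basic multipliers are used, and it is zero for $n\ge 9$ if least-norm multipliers are allowed. For affine constraints, always adding a most violated constraint does not improve the order $1/\sqrt n$. We also give a deletion rule that is safe in every dimension and for every choice of multipliers.

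**Key words.** semi-infinite programming, exchange method, constraint dropping, finite termination, cycling

**Mathematics Subject Classification:** 90C34, 90C25

## 1 Introduction

We study the semi-infinite program

$$\begin{array}{ll}\text{Minimize}&f(x)\\ \text{subject to}&x\in\mathcal K,\quad c(x,s)\le0\quad\forall s\in\Omega.\end{array}\tag{1.1}$$

Here $\mathcal K\subset\mathbb R^n$ is a product of second-order cones and $\Omega$ is compact. The functions $f$ and $c$ are continuously differentiable and convex in $x$.

Hayashi, Zhang and Wu [7] (see also [6]) solve (1.1) through a sequence of finitely constrained subproblems. Each iteration adds an index violated by more than $\eta$. It then deletes the indices with zero multipliers, except those in a permanent set $\Omega_0$. They prove finite termination when $f$ is strictly convex, among other cases.

Their experiments use a slightly different method. In [7, Section 5] an index survives only if its multiplier exceeds $\tau=10^{-6}$, which is also the value chosen for $\eta$. Such a test is natural, since a numerical solver seldom returns exact zeros. However, it can delete active constraints. The optimal values of the subproblems then need not increase, and every termination proof in [7] relies on that monotonicity. We therefore ask: *how large may $\tau$ be?*

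The deletion of inactive constraints goes back at least to Topkis [12] and Eaves and Zangwill [2], and Gonzaga and Polak [4] studied further dropping schemes. Explicit exchange methods were developed in [9, 13] and, with cone constraints, in [5, 10]. Related work on strongly convex subproblems treats limited memory [15], inexact separation [11], and index dropping within a proximal method [1]. The closest precedent for our accounting argument is T. Zhang's forward-backward greedy algorithm [14], which deletes a nonzero coefficient only when the loss is covered by an earlier gain. A fixed multiplier threshold makes no such comparison, and we know of no analysis of its safe range.

The answer depends on the dimensionless ratio

$$\theta:=\frac{\tau L^2}{\mu\eta},\tag{1.2}$$

where $\mu$ is a modulus of strong convexity of $f$ and $L$ bounds the constraint gradients. Under Assumption A below we prove the following, for every $\mathcal K$.

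- With affine constraints and $n\ge9$, the method terminates if $\theta<2/(\sqrt n+5)$. It can cycle at $\theta=(2+o(1))/\sqrt n$.
- With convex constraints, basic multipliers and $n\ge2$, it terminates if $\theta<\sqrt{n-1}/n$. It can cycle at $\theta=(1+o(1))/\sqrt n$.
- With convex constraints, least-norm multipliers and $n\ge9$, it can cycle for every $\theta>0$.
- With affine constraints and $n\ge18$, it can fail to terminate at $\theta=15/\sqrt{n-5}$ even if a most violated constraint is always added.

In all the examples $f$ is a multiple of a squared distance, and the hypotheses of [7, Theorem 4.1] hold. In particular, the choice $\tau=\eta$ is unsafe in high dimension even when $\mu=L=1$. These are worst-case statements and do not concern the particular test problems of [7].

Section 2 fixes the assumptions, and Section 3 states the algorithm. Section 4 proves the termination results. Section 5 constructs the examples.

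## 2 Preliminaries

Let $V^*$ be the optimal value of (1.1). We work under the following assumption.

**Assumption A** (i) *$f-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$.* (ii) *Some $\bar x\in\mathcal K$ satisfies $c(\bar x,s)<0$ for all $s\in\Omega$.* (iii) *$\|\nabla_xc(x,s)\|\le L$ whenever $s\in\Omega$, $x\in\mathcal K$ and $f(x)\le V^*$.*

The set of points $x$ in (iii) is compact and convex, so (iii) only names a constant $L>0$.

For a finite set $E\subset\Omega$, let $\mathrm P(E)$ denote (1.1) with $E$ in place of $\Omega$. It has a unique solution $x$, and $f(x)\le V^*$. A feasible point $x$ is the solution exactly when there is a multiplier $\nu\ge0$ with

$$z:=\nabla f(x)+\sum_{s\in E}\nu(s)\nabla_xc(x,s)\in\mathcal K,\qquad z^\top x=0,\qquad \nu(s)c(x,s)=0\quad(s\in E).\tag{2.1}$$

We call $\nu$ *basic* if the gradients $\nabla_xc(x,s)$ with $\nu(s)>0$ are linearly independent. A basic multiplier always exists, by Carathéodory's theorem for cones.

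The nonlinear examples use a standard smoothing.

**Lemma 2.1** *Let $g$ be the maximum of finitely many affine functions with gradient norms at most $L$. Let $Z$ be a finite set, at each point of which only one of these functions attains the maximum. Then there is a convex $C^\infty$ function $\tilde g\ge g$ with $\|\nabla\tilde g\|\le L$ that equals $g$ near $Z$.*

*Proof.* Convolve $g$ with an even smooth probability density of sufficiently small support. The inequality $\tilde g\ge g$ is Jensen's. ∎

## 3 The exchange method with a multiplier threshold

The following is the method implemented in [7, Section 5], with the choices of the new index and of the multiplier left free.

**Algorithm 1**

**Step 0.** Choose a finite set $\Omega_0\subset\Omega$ and numbers $\eta>0$, $\tau\ge0$. Put $\overline E_0:=E_0:=\Omega_0$ and $k:=0$. Compute the solution $x^0$ of $\mathrm P(E_0)$ and a multiplier $\nu_0$.

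**Step 1.** Stop if $c(x^k,s)\le\eta$ for all $s\in\Omega$. Otherwise choose $s^k$ with $c(x^k,s^k)>\eta$, and put $\overline E_{k+1}:=E_k\cup\{s^k\}$.

**Step 2.** Compute the solution $x^{k+1}$ of $\mathrm P(\overline E_{k+1})$ and a multiplier $\nu_{k+1}$.

**Step 3.** Put $E_{k+1}:=\Omega_0\cup\{s\in\overline E_{k+1}\mid\nu_{k+1}(s)>\tau\}$. Increase $k$ by one and return to Step 1.

For every $\tau$, an output has violation at most $\eta$ and objective value at most $V^*$. Thus only termination is at issue.

For $\alpha,\beta,\gamma>0$, replacing the data by $\alpha f(x/\gamma)$ and $\beta c(x/\gamma,s)$ maps runs to runs. The parameters $(\mu,L,\eta,\tau)$ become $(\alpha\mu/\gamma^2,\ \beta L/\gamma,\ \beta\eta,\ \alpha\tau/\beta)$. Hence any two parameter sets with the same $\theta$ are equivalent. The *critical ratio* of a class of problems and runs is the supremum of those $\theta$ for which every run in the class terminates.

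We use the notation

$$d^k:=x^{k+1}-x^k,\qquad t_k:=\|d^k\|,$$

$$D_k:=\{s\in\overline E_k\setminus E_k\mid\nu_k(s)>0\},\qquad r^k:=\sum_{s\in D_k}\nu_k(s)\nabla_xc(x^k,s).$$

The *entry time* of $s\in D_k$ is the last $i<k$ with $s^i=s$. Let $I_k$ be the set of entry times of the elements of $D_k$, so that $|I_k|=|D_k|$. The sets $I_k$ are pairwise disjoint: if $i\in I_k$, then $k$ is the first index after $i$ with $s^i\notin E_k$.

## 4 Convergence analysis

Fix $\lambda\in(0,1)$ and put

$$N_\lambda:=\frac{2L^2\,(V^*-f(x^0))}{(1-\lambda)\mu\eta^2}.$$

In the proofs of this section we scale the problem so that $\mu=L=\eta=1$, and hence $\tau=\theta$.

### 4.1 Some technical propositions

The first two propositions hold for any deletion rule with $\Omega_0\subset E_k\subset\overline E_k$.

**Proposition 4.1** *In the scaled problem, $t_k>1$ and*

$$f(x^{k+1})-f(x^k)\ge\tfrac12t_k^2-\|r^k\|t_k.\tag{4.1}$$

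*Proof.* We have $1<c(x^k,s^k)-c(x^{k+1},s^k)\le t_k$.

Let $z^k$ be the vector in (2.1) for $(x^k,\nu_k)$. Then $(z^k)^\top d^k=(z^k)^\top x^{k+1}\ge0$. For $s\in E_k$, convexity and complementarity give

$$\nu_k(s)\nabla_xc(x^k,s)^\top d^k\le\nu_k(s)c(x^{k+1},s)\le0.$$

Therefore $\nabla f(x^k)^\top d^k\ge-(r^k)^\top d^k$, and (4.1) follows from strong convexity. ∎

We pay for a deletion with part of the increase obtained when the deleted indices entered.

**Proposition 4.2** *Suppose that, in the scaled problem, a function $\varphi\ge0$ satisfies*

$$\tfrac12t_k^2-\lambda^{-1}\|r^k\|t_k\ \ge\ \varphi(t_k)-\sum_{i\in I_k}\varphi(t_i)\tag{4.2}$$

*at every iteration. Then there are at most $N_\lambda$ iterations.*

*Proof.* Suppose that $x^N$ is generated. The sets $I_0,\dots,I_{N-1}$ are disjoint subsets of $\{0,\dots,N-1\}$, so the right-hand sides of (4.2) for $k<N$ have a nonnegative sum. The right-hand side of (4.1) equals $(1-\lambda)t_k^2/2$ plus $\lambda$ times the left-hand side of (4.2). Summing gives

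$$V^*-f(x^0)\ge f(x^N)-f(x^0)\ge(1-\lambda)N/2.\qquad∎$$

For affine constraints, indices that are deleted together can have nearly parallel gradients only if they entered with long steps.

**Proposition 4.3** *Let $c(\cdot,s)$ be affine for all $s$, and apply Algorithm 1 to the scaled problem. For $i\in I_k$, let $a_i$ be the gradient of $c(\cdot,s^i)$. Then the distance from $a_i$ to $\operatorname{span}\{a_l\mid l\in I_k,\ l<i\}$ is at least $1/t_i$. In particular, $|I_k|\le n$.*

*Proof.* For $l\in I_k$, the index $s^l$ has a positive multiplier at each of $x^{l+1},\dots,x^k$, so it is active at these points. If $l<i<k$, it is active at both $x^i$ and $x^{i+1}$, which gives $a_l^\top d^i=0$. On the other hand, $|a_i^\top d^i|>1$. ∎

### 4.2 Finite termination for convex constraints

Define $\omega(0):=0$, $\omega(1):=1/2$, and $\omega(j):=\sqrt{j-1}$ for $j\ge2$. The next theorem gives a deletion rule that does not involve the dimension.

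**Theorem 4.1** *Suppose that Assumption A holds. Replace Step 3 by any rule for which $\Omega_0\subset E_k\subset\overline E_k$ and*

$$\sum_{s\in D_k}\nu_k(s)\le\lambda\,\omega(|D_k|)\,\frac{\mu\eta}{L^2}\tag{4.3}$$

*for all $k$. Then, for every choice of multipliers, the method stops within $N_\lambda$ iterations.*

*Proof.* Take $\varphi\equiv1/2$ and put $j=|D_k|$. Since $\|r^k\|\le\lambda\omega(j)$, it suffices to show that

$$\tfrac12t^2-\omega(j)t+\tfrac12(j-1)\ge0\qquad(t\ge1).$$

The left-hand side equals $(t^2-1)/2$ if $j=0$, equals $t(t-1)/2$ if $j=1$, and equals $(t-\sqrt{j-1})^2/2$ if $j\ge2$. ∎

**Corollary 4.1** *Under Assumption A, Algorithm 1 stops within $N_\lambda$ iterations in each of the following cases.*

(a) *The multipliers are basic, $n\ge2$, and $\theta\le\lambda\sqrt{n-1}/n$.*

(b) *The multipliers are arbitrary and $\tau\Lambda\le\big(\lambda\mu\eta/(2L^2)\big)^2$, where*

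$$\Lambda:=\frac{f(\bar x)-f(x^0)}{\min_{s\in\Omega}(-c(\bar x,s))}.$$

*Proof.* Put $j=|D_k|$. In case (a) we have $j\le n$. Since $\omega(j)/j$ is nonincreasing for $j\ge1$, we get $j\theta\le\lambda\omega(j)$, and (4.3) follows.

In case (b), $x^k$ minimizes the Lagrangian over $\mathcal K$, so

$$f(x^0)\le f(x^k)\le f(\bar x)+\sum_s\nu_k(s)c(\bar x,s).$$

Thus $\sum_s\nu_k(s)\le\Lambda$. The left-hand side of (4.3) is then at most $\min(j\tau,\Lambda)\le\sqrt{j\tau\Lambda}\le2\omega(j)\sqrt{\tau\Lambda}$. ∎

### 4.3 Finite termination for affine constraints

**Theorem 4.2** *Suppose that Assumption A holds, that every $c(\cdot,s)$ is affine, and that $n\ge9$. If $\theta\le2\lambda/(\sqrt n+5)$, then Algorithm 1 stops within $N_\lambda$ iterations for every choice of multipliers.*

*Proof.* Take $\varphi(t):=\min(t^2/2,\,2)$. For $t\ge1$,

$$\varphi(t)\ge\tfrac12,\qquad\varphi(t)\ge2(1-t^{-2}).\tag{4.4}$$

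Fix $k$ and put

$$j:=|I_k|,\qquad S:=\sum_{i\in I_k}\varphi(t_i),\qquad\rho:=\|r^k\|/\lambda,\qquad\bar\theta:=\frac2{\sqrt n+5}\le\frac14.$$

Then $j\le n$ and $j\le2S$, and

$$\rho\le\bar\theta j\le2\bar\theta S.\tag{4.5}$$

For $i\in I_k$, write $a_i=b_i+b_i'$, where $b_i$ is the projection of $a_i$ onto the span in Proposition 4.3. The vectors $b_i'$ are mutually orthogonal and have norm at most one. By that proposition and (4.4), $\|b_i\|^2\le1-t_i^{-2}\le\varphi(t_i)/2$. Hence

$$\rho\le\bar\theta\Big(\sum_{i\in I_k}\|b_i\|+\sqrt j\Big)\le\bar\theta\big(\sqrt{jS/2}+\sqrt{2S}\big)\le\bar\theta(\sqrt n+2)\sqrt{S/2}.\tag{4.6}$$

Inequality (4.2) follows if $\psi:=\max_{t\ge0}\big(\varphi(t)+\rho t-t^2/2\big)$ is at most $S$. If $\rho\le2$, then $\psi=2\rho\le S$ by (4.5). If $\rho>2$, then $\psi=2+\rho^2/2\le\rho+\rho^2/2$, and (4.5) and (4.6) give

$$\psi\le\left(\frac4{\sqrt n+5}+\frac{(\sqrt n+2)^2}{(\sqrt n+5)^2}\right)S=\frac{n+8\sqrt n+24}{n+10\sqrt n+25}\,S\le S.\qquad∎$$

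## 5 Nonterminating examples

### 5.1 Tools for the constructions

A *model* consists of a threshold $\sigma>0$ and finitely many smooth convex functions $c_s:\mathbb R^d\to\mathbb R$ with gradient norms at most $L_0$, where $L_0\ge1$. Some of the functions may be declared permanent. A *run of the model* is a run of Algorithm 1 with objective $\|y\|^2/2$, no cone, threshold $\sigma$, and the permanent functions as $\Omega_0$, in which every added constraint has value at least $1$. The whole family of constraints need not be consistent.

By a *projection instance* we mean a problem (1.1), together with a set $\Omega_0$, that satisfies Assumption A and has $f(x)=\frac\mu2\|x-p\|^2$ with $p\in\mathcal K$, finitely many smooth constraints, and $f(x^0)>0$. It satisfies Assumptions A and B and the requirements of Step 0 in [7].

**Lemma 5.1** *Let $n>d$, and let $\mu,L,\eta,\tau>0$ satisfy $\theta>\sigma L_0^2$. Fix finitely many subproblems of a model, each with its solution and a multiplier. For every $\mathcal K\subset\mathbb R^n$ there is a projection instance in which each run of the model through these subproblems becomes a run of Algorithm 1, with iterates in $\operatorname{int}\mathcal K$. The construction preserves affinity of the constraints, linear independence of active gradients, and the set of most violated constraints at each iterate.*

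*Proof.* By scaling we may assume that $\mu=1$, $\tau=\sigma$, $\eta<1$ and $L>L_0$. By adding unused variables we may assume that $d=n-1$. Take a unit vector $e\in\operatorname{int}\mathcal K$ and identify $e^\perp$ with $\mathbb R^d$. Let $p$ be a large multiple of $e$, and write $x=p+\zeta e+y$ with $y\perp e$. Thus $f(x)=(\zeta^2+\|y\|^2)/2$. Use the constraints

$$c_s(y)-\varepsilon(\zeta-1)\le0,$$

together with the additional permanent constraint $1-\zeta\le0$.

Let $(y,\nu)$ be one of the given solutions with its multiplier. Then $x=p+e+y$ lies in $\operatorname{int}\mathcal K$, and the constraint values are unchanged. Conditions (2.1) hold with $z=0$ if the additional constraint receives the multiplier

$$1-\varepsilon\sum_s\nu(s).\tag{5.1}$$

For small $\varepsilon>0$ these finitely many numbers are positive, and all gradient norms are at most $L$. For large $\zeta$, the point $p+\zeta e$ is a Slater point. The last assertion is immediate from the construction. ∎

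The next lemma turns a finite sequence of steps into a cycle.

**Lemma 5.2** *Let $u,u'$ be orthonormal, $X\ge1$ and $N\ge2$. Let $c_0,\dots,c_N$ be smooth convex functions with gradient norms at most $L_0$, where*

$$c_0(y)=X-u^\top y,\qquad c_N(y)=X-u'^\top y.$$

*For $0\le j\le N$, let $y^j$ minimize $\|y\|^2/2$ subject to $c_0,\dots,c_j\le0$, with a given multiplier. Assume the following.*

(i) *For $j<N$, all components of the multiplier exceed $\sigma$.*

(ii) *For $j=N$, the last component exceeds $\sigma$ and all the others equal $\sigma$.*

(iii) *$c_j(y^{j-1})\ge1$ for $1\le j\le N$, and $c_1(y^N-2Xu')\ge1$.*

*Then there is a model with an infinite, eventually periodic run whose nonempty subproblems are rotated copies of these.*

*Proof.* Let $R$ be the rotation with $Ru=u'$ and $Ru'=-u$ that fixes $\{u,u'\}^\perp$. Use the functions $c_j\circ R^{-l}$ for $0\le j<N$ and $0\le l<4$, none of them permanent. Note that $c_0\circ R^{-1}=c_N$.

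Starting from $y=0$, add $c_0,\dots,c_N$ in turn. Nothing is deleted until $y^N$ is reached, and then only $c_N$ survives. By (ii), both $c_0$ and $c_N$ are active at $y^N$, so $R^{-1}y^N=y^N-2Xu'$. By (iii) we may add $c_1\circ R^{-1}$. The new subproblem consists of $c_0\circ R^{-1}$ and $c_1\circ R^{-1}$, and its solution is $Ry^1$. The same steps now repeat in rotated form, and $R^4$ is the identity. ∎

The last constraint $c_N$ will take over the role of many earlier ones, much like an aggregate cut in a bundle method [8]. The following lemma supplies it.

**Lemma 5.3** *Let $u,v$ be orthonormal, and let $Y,\xi$ be orthogonal to both. Suppose that $\|Y\|>\|\xi\|$ and $X>\|Y\|+2\|\xi\|$. Then there are $H,\gamma>0$ and a unit vector $u'\perp u$ such that $y:=Xu+Y+Hv$ satisfies*

$$y=Xu+\xi+\gamma u',\qquad u'^\top y=X,\qquad|\gamma-X|\le\|\xi\|.$$

*Proof.* For $H\ge0$, define $\gamma>0$ and the unit vector $u'$ by $\gamma u'=Y-\xi+Hv$. Then $u'^\top y=\gamma+u'^\top\xi$. This quantity is continuous in $H$, is less than $X$ at $H=0$, and tends to infinity with $H$. Choose $H$ so that it equals $X$. ∎

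### 5.2 Sharpness of the two constants

**Theorem 5.1** *Let $\delta>0$, and let $n$ be sufficiently large in terms of $\delta$. For every $\mathcal K\subset\mathbb R^n$ and all parameters with $\theta\ge(2+\delta)/\sqrt n$, there is a projection instance with affine constraints on which Algorithm 1 has a cycling run. Every subproblem of this run has a unique multiplier, which is basic.*

*Proof.* Fix $\kappa>1$ and an integer $B\ge4$ with $1+B^{-1/2}<\kappa^2$. Put

$$J:=\Big\lfloor\frac{n-3}{B+1}\Big\rfloor,\qquad q:=JB,\qquad\sigma:=\frac\kappa{\sqrt q}.$$

All estimates below refer to $n\to\infty$ with $\kappa$ and $B$ fixed. Take an orthonormal basis $u,v,w_1,\dots,w_q,v_1,\dots,v_J$ of $\mathbb R^d$, where $d=q+J+2<n$. Divide the $w_i$ into $J$ consecutive blocks of size $B$, and let $W_b$ be the sum of block $b$.

We define points $y^j$ and constraints $c_j(y)=a_j^\top(y^j-y)$. Begin with $y^0=Xu$ and $a_0=u$, where $X$ is chosen below. For $b=1,\dots,J$, make the following $B+1$ steps.

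- For each $w_i$ in block $b$, move by $w_i$ and use the normal $u+w_i$.
- Then move by $B^{1/4}v_b$ and use the normal
$$g_b:=B^{-1/2}\big((1-2\sigma)W_b+B^{1/4}v_b-2\sigma Bu\big).$$

This defines $y^j$ and $a_j$ for $j<N:=q+J+1$. For large $n$ we have $\|a_j\|^2\le2$. Each step is orthogonal to all earlier normals and has inner product $1$ with the new normal. Hence the earlier constraints stay active, $c_j(y^{j-1})=1$, and the normals are linearly independent.

The normals do not depend on $X$. Define $X$ and $\xi\perp u$ by

$$\sigma\sum_{j<N}a_j=Xu+\xi.\tag{5.2}$$

Then $X=\sigma(1+q-2\sigma\sqrt BJ)=\kappa\sqrt q+O(1)$. Every coordinate of $\xi$ is at most $2\sigma$ in absolute value, so $\|\xi\|=O(1)$.

The multipliers at $y^j$ are the coefficients of $y^j$ with respect to $a_0,\dots,a_j$. A completed block contributes

$$W_b+B^{1/4}v_b=2\sigma\sum_{i\in\text{block }b}(u+w_i)+\sqrt B\,g_b.$$

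An unfinished block with $l\le B$ steps contributes $\sum(u+w_i)-lu$. Thus each multiplier is one of $2\sigma$, $\sqrt B$, $1$ and $X-l$. This proves that $y^j$ is optimal and gives condition (i) of Lemma 5.2.

Put $Y:=y^{N-1}-Xu$. Then $\|Y\|^2=q(1+B^{-1/2})$, so $X-\|Y\|\to\infty$. Lemma 5.3 provides $y^N$, $u'$ and $\gamma=X+O(1)$. All the constraints are active at $y^N=y^{N-1}+Hv$, and (5.2) gives

$$y^N=\sigma\sum_{j<N}a_j+\gamma u'.$$

This is condition (ii). The normals remain independent because $v^\top u'>0$. Finally,

$$c_N(y^{N-1})\ge X-\|Y\|\to\infty,\qquad c_1(y^N-2Xu')=\frac{2X(1-w_1^\top\xi)}\gamma\to2,$$

so condition (iii) holds.

Now apply Lemmas 5.2 and 5.1 with $L_0^2=2$. We have

$$\sigma L_0^2=\frac{2\kappa\sqrt{1+1/B}+o(1)}{\sqrt n}.$$

This is less than $(2+\delta)/\sqrt n$ if $\kappa$ is close to $1$ and $B$ is large. ∎

A nonlinear constraint can have one gradient when it enters and a very different one when it is deleted. This costs a factor of two.

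**Theorem 5.2** *Theorem 5.1 remains true with $(1+\delta)/\sqrt n$ in place of $(2+\delta)/\sqrt n$ if smooth convex constraints are allowed.*

*Proof.* Fix $\varepsilon>0$ and $\kappa>1+\varepsilon$. Put $q:=n-3$, $N:=q+1$, $\sigma:=\kappa/\sqrt q$ and $X:=(q+1)\sigma$. With orthonormal $u,v,w_1,\dots,w_q$, define

$$y^j:=Xu+\sum_{i\le j}w_i\quad(0\le j\le q),\qquad Y:=(1+\varepsilon)\sum_{i=1}^qw_i,\qquad\xi:=-\sigma\varepsilon\sum_{i=1}^qw_i.$$

For large $n$, Lemma 5.3 provides $y^N=Xu+Y+Hv$, $u'$ and $\gamma=X+O(1)$.

For $1\le i\le q$, consider the two affine functions

$$1-w_i^\top y,\qquad(u-\varepsilon w_i)^\top(y^N-y).$$

Their values are $0$ and $-\varepsilon^2$ at $y^i,\dots,y^q$, and are $-\varepsilon$ and $0$ at $y^N$. Let $c_i$ be their maximum, smoothed by Lemma 2.1 with $Z=\{y^i,\dots,y^N\}$.

For $j\le q$, the point $y^j$ is optimal with multipliers $X,1,\dots,1$. At the last point,

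$$y^N=\sigma u+\sigma\sum_{i=1}^q(u-\varepsilon w_i)+\gamma u'.$$

In each case the active gradients are independent. Moreover, $c_i(y^{i-1})\ge1$ for $1\le i\le q$, and

$$c_N(y^q)\ge X-\sqrt q\to\infty,\qquad c_1(y^N-2Xu')\ge-\varepsilon+\frac{2X(1+\varepsilon+\sigma\varepsilon)}\gamma\to2+\varepsilon.$$

Thus Lemmas 5.2 and 5.1 apply, with $\sigma L_0^2=\kappa(1+\varepsilon^2)/\sqrt{n-3}$. Take $\varepsilon$ and $\kappa-1$ small. ∎

### 5.3 Least-norm multipliers

The restriction to basic multipliers in Corollary 4.1(a) cannot be removed, even if the bound on $\theta$ is made smaller.

**Theorem 5.3** *Let $n\ge9$. For every $\mathcal K\subset\mathbb R^n$ and all $\mu,L,\eta,\tau>0$, there is a projection instance on which Algorithm 1 has a cycling run that uses the multiplier of least Euclidean norm in every subproblem.*

*Proof.* Fix $\sigma\in(0,1)$ with $2\sigma<\theta$. For a large integer $q$, put

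$$N:=q+1,\qquad X:=(q+1)\sigma,\qquad\varrho:=\sigma\sqrt q/5.$$

We work in $\mathbb R^8$, with orthonormal vectors $u,u'$. In the six-dimensional space $\{u,u'\}^\perp$ choose unit vectors $w_1,\dots,w_q$ such that

$$\varrho(1-w_i^\top w_j)\ge2\qquad(i\ne j).\tag{5.3}$$

This is possible for large $q$. Indeed, a maximal $2/\sqrt\varrho$-separated subset of the five-dimensional sphere has at least a constant times $\varrho^{5/2}$ points, and $\varrho^{5/2}$ has order $q^{5/4}$.

For $1\le j\le q$, put $h_j:=X/2+j\sigma/4\le3X/4$ and $b_j:=h_ju'+\varrho w_j$. Then

$$b_i^\top(b_j-b_i)\ge\frac{q\sigma^2}8-2\varrho^2>0\quad(i<j),\qquad b_i^\top(Xu'-b_i)\ge\frac{X^2}8-\varrho^2>0.\tag{5.4}$$

With $q$ fixed, take a small $\varepsilon>0$ and define

$$y^0:=Xu,\qquad y^j:=Xu+b_j\quad(1\le j\le q),\qquad y^N:=Xu+Xu'+q\sigma\varepsilon^2w_1,$$

$$g_i:=b_i+(i-1)\varepsilon w_i,\qquad a:=u-\varepsilon u'+\varepsilon^2w_1.$$

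For $1\le i\le q$, consider the affine functions

$$\frac{g_i^\top(y^i-y)}{\|g_i\|},\qquad\varepsilon(w_j^\top y-\varrho)\quad(i<j\le q),\qquad a^\top(y^N-y),\tag{5.5}$$

and, if $i\ge2$, also $w_{i-1}^\top y-\varrho+1$. The functions in (5.5) vanish at $y^i$, $y^j$ and $y^N$, respectively. For small $\varepsilon$, every other value of these functions on $Z=\{y^i,\dots,y^N\}$ is negative, and the additional function is negative on all of $Z$. This follows from (5.3), (5.4) and the identity $a^\top(y^N-y^j)=-\varepsilon(X-h_j)+O(\varepsilon^2)$. Let $c_i$ be the smoothed maximum given by Lemma 2.1. We may take $L_0^2=2$.

The optimality conditions are the identities

$$y^j=Xu+(j-1)(-\varepsilon w_j)+g_j\quad(1\le j\le q),\qquad y^N=\sigma u+q\sigma a+(X+q\sigma\varepsilon)u'.$$

They give the multipliers $(X,1,\dots,1,\|g_j\|)$ at $y^j$ and $(\sigma,\dots,\sigma,X+q\sigma\varepsilon)$ at $y^N$. Hence conditions (i) and (ii) of Lemma 5.2 hold.

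For condition (iii), the additional affine function gives $c_i(y^{i-1})\ge1$ for $2\le i\le q$. Also $c_N(y^q)\ge X/4\ge1$. For small $\varepsilon$, the first function in (5.5) shows that $c_1\ge\|b_1\|\ge1$ at both $y^0$ and $y^N-2Xu'$. Thus Lemmas 5.2 and 5.1 give a cycling run.

In each subproblem of the model, the distinct active gradients are linearly independent. A multiplier is therefore determined up to redistribution among constraints with equal gradients. Such a redistribution does not change (5.1), and the equal distribution used above has the least norm. ∎

### 5.4 Most violated constraints

The implementation in [7] prefers strongly violated indices, whereas the preceding runs often add weakly violated ones. We now show that, for affine constraints, this preference does not change the order of the critical ratio.

**Theorem 5.4** *Let $n\ge18$ and $\theta\ge15/\sqrt{n-5}$. For every $\mathcal K\subset\mathbb R^n$ there is a projection instance with affine constraints and $|\Omega_0|=4$ on which no run of Algorithm 1 with $s^k\in\operatorname{argmax}_{s\in\Omega}c(x^k,s)$ terminates.*

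*Proof.* Put $q:=n-5$ and $\sigma:=7/\sqrt q<2$. The variables of the model are $y=(h,w,v)\in\mathbb R\times\mathbb R^q\times\mathbb R^3$. Subscripts $l$ are taken modulo $3$, the vectors $e_0,e_1,e_2$ form the standard basis of $\mathbb R^3$, and $\mathbf 1$ is the vector of ones. The permanent constraints are $-v_l\le0$. Define

$$c_i(y):=2-w_i+v_2/2\qquad(1\le i\le q),$$

$$\tilde p_0:=(0,0,e_0),\qquad\tilde p_1:=(0,2\cdot\mathbf 1,e_1),\qquad\tilde p_2:=(0,\mathbf 1,2\sqrt q\,e_2).$$

Let $g_0:=g_2:=0$ and $g_1:=-\sigma\sum_i\nabla c_i$, and put $b_l:=(\tilde p_l-g_l)^\top(\tilde p_l-\tilde p_{l+1})$. Then

$$\sum_lb_l=\frac12\sum_l\|\tilde p_{l+1}-\tilde p_l\|^2+g_1^\top(\tilde p_2-\tilde p_1)=(7q+2)-(7q+7\sqrt q)<0.$$

Hence there are numbers $\gamma_l$ with $\gamma_{l+1}-\gamma_l>b_l$ for all three values of $l$. For large $T$, put

$$p_l:=\tilde p_l+(T+\gamma_l/T,0,0),\qquad A_l(y):=\kappa_l\Big(v_{l-1}+T^{-1}(p_l-g_l)^\top(p_l-y)\Big),$$

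where $\kappa_0=1.02$ and $\kappa_1=\kappa_2=1.01$. The nonpermanent constraints are the $c_i$ and the $A_l$. For $I\subset\{1,\dots,q\}$, let $p_I$ be obtained from $p_0$ by setting $w_i=2$ for $i\in I$.

As $T\to\infty$, we have $\|\nabla A_l\|^2\to2\kappa_l^2<2.1$ and $A_l(0)=\kappa_lT+O(1/T)$. At the points $p_I$, $p_1$ and $p_2$,

$$A_l=\kappa_lv_{l-1}+O(1/T).$$

Furthermore, $A_l(p_l)=0$, $A_0(p_I)=0$, and

$$TA_l(p_{l+1})/\kappa_l\to\gamma_l-\gamma_{l+1}+b_l<0.$$

Thus $A_l$ is strictly satisfied at $p_{l+1}$. For large $T$, substitution into the optimality conditions gives the following table.

| Nonpermanent constraints | Solution | Nonzero multipliers | Most violated constraint |
|---|---|---|---|
| none | $0$ | none | $A_0$ |
| $A_0$ and $c_i$ $(i\in I)$ | $p_I$ | $T/\kappa_0$ on $A_0$; $2$ on each $c_i$; $T+\lvert I\rvert$ on $-v_2$ | any $c_i$ with $i\notin I$; $A_1$ if there is none |
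| $A_0,c_1,\dots,c_q,A_1$ | $p_1$ | $T/\kappa_1$ on $A_1$; $\sigma$ on each $c_i$; $T$ on $-v_0$ | $A_2$ |
| $A_1,A_2$ | $p_2$ | $T/\kappa_2$ on $A_2$; $T$ on $-v_1$ | $A_0$ |
| $A_2,A_0$ | $p_0$ | $T/\kappa_0$ on $A_0$; $T$ on $-v_2$ | any $c_i$ |

For the last column, note that $c_i(p_I)=2$ when $i\notin I$, that $c_i(p_1)=0$, and that $c_i(p_2)=1+\sqrt q<2\sqrt q$. In every row the largest violation is at least $1$.

The multipliers are unique because the active gradients are independent. Indeed, only the active $A_l$ involves $h$, and among the other constraints only $c_i$ involves $w_i$.

Step 3 deletes all the $c_i$ at $p_1$. Every run that adds most violated constraints therefore passes through the last four rows forever. Since $\sigma L_0^2\le14.7/\sqrt q<\theta$, Lemma 5.1 completes the proof. ∎

Combining Sections 4 and 5 gives the critical ratios.

**Corollary 5.1** *Fix $\mathcal K\subset\mathbb R^n$ with $n\ge9$, and consider the problems that satisfy Assumption A. The critical ratios of Algorithm 1 obey the following bounds, where $o(1)\to0$ as $n\to\infty$, uniformly in $\mathcal K$.*

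| Constraints and choices | Lower bound | Upper bound |
|---|---|---|
| affine | $2/(\sqrt n+5)$ | $(2+o(1))/\sqrt n$ |
| affine, most violated index $(n\ge18)$ | $2/(\sqrt n+5)$ | $15/\sqrt{n-5}$ |
| convex, basic multipliers | $\sqrt{n-1}/n$ | $(1+o(1))/\sqrt n$ |
| convex, least-norm or arbitrary multipliers | $0$ | $0$ |

**Remark** The examples do not depend on a tie in Step 3. In each of them the retained nonpermanent multipliers take finitely many values, all greater than the threshold, so the same runs occur for slightly larger thresholds. We have not determined the leading constant in the second row of Corollary 5.1, or the smallest dimension in which the last row holds.
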